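# Easy Weights in Discontinuous Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An arithmetic network is a recurrent network with polynomial net functions and both saturated-linear and threshold neurons. Gavaldà and Siegelmann showed that such networks accept some arbitrarily complex recursive languages even when their weights are "easy", that is, computable in polynomial time. We ask how much of the power of arbitrary real weights can be recovered from easy ones, and how many easy weights this takes.

We prove that, in polynomial time, easy weights accept exactly the recursive languages that real weights accept. The proof builds a subnetwork that generates, from easy weights, a vector of $k$ weights meeting any computable specification.

We then determine the exact cost of such a generator. In the worst case it is $2k+2$ easy weights. If the specification has a computable solution, it is $k+3$. The second number is already needed to produce superpolynomially many digits of one fixed computable vector. Both lower bounds are unconditional. All results also hold for Blum-Shub-Smale machines.

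## 1 Introduction

The weights of an analog network are real numbers, and a real number can store an infinite table. The usual way to exclude this source of power is to demand that the weights be easy to compute. Call a real number *easy* if the first $n$ binary digits of its fractional part can be computed in time polynomial in $n$.

For continuous networks the demand has the intended effect. In the model of Siegelmann and Sontag [14, 15], each of finitely many neurons applies the function $\sigma(x)=\min(1,\max(0,x))$ to a polynomial in the states and inputs. In polynomial time these networks accept P/poly with real weights, but only P with easy weights [3]. The classes in between are graded by the Kolmogorov complexity of the weights [3, 6].

Gavaldà and Siegelmann [10] defined *arithmetic networks* by also admitting the threshold $\sigma_H$, which is 1 on nonnegative arguments and 0 elsewhere. For each time bound, they built an arithmetic network with two easy weights whose language is recursive but not decidable within that bound. Their languages are very sparse and are designed together with the weights. This leaves open whether easy weights help only on such special languages, or whether they can replace the weights of any given network.

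In Section 3 we show that they can. If a recursive language is accepted in polynomial time with $k$ real weights, computable or not, then it is accepted in polynomial time with $2k+2$ easy weights. Since easy weights yield only recursive languages, this characterizes their power. It also bears on a conjecture of Allender, Bürgisser, Kjeldgaard-Pedersen, and Miltersen [2] about transcendental constants in the Blum-Shub-Smale (BSS) model [5]: if the conjecture fails, it fails for easy constants.

The simulation uses a *generator*, a subnetwork that receives $n$ and produces $k$ numbers good enough to serve as weights up to length $n$. Our construction works for any computable specification of "good enough". It uses $2k+2$ easy weights, or $k+3$ if some computable vector satisfies the whole specification.

In Section 4 we prove that both numbers are optimal for every $k\ge1$. In particular, exactly $k+3$ easy weights are needed to deliver $2^n$ digits of $k$ arbitrary computable reals in time polynomial in $n$. The reason is a count of dimensions. A generator obtains hard information by dividing by very small numbers, and infinitely often it must pass from one small number to a far smaller one. These two scales take up two dimensions, and the current output takes up $k$. Renewing the output takes one more dimension if it can be done coordinate by coordinate, and $k$ more otherwise.

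The lower bounds concern generators. We do not determine the least number of easy weights needed for accepting languages. A lower bound greater than three for that problem would imply PSPACE $\not\subseteq$ P/poly, as explained at the end of Section 3.

Several ingredients come from earlier work. Storing data at widely separated positions, marked by an auxiliary weight, is the idea of [10, Theorem 3.3]. Interleaving two lacunary series goes back to Khintchine's singular vectors [11]. Constants that are correct only up to a given input length were studied by Chapuis and Koiran [7]. Our count of dimensions is a quantitative form of the argument behind Abhyankar's inequality for valuations [1]. Korovina and Kudinov [12] proved that the ordered field of all polynomial-time computable reals has no computable copy; our concern is what a fixed finite set of them can do in polynomial time.

## 2 Preliminaries: Models and Specifications

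Logarithms are in base 2 and distances are in the maximum norm. We write $\mathrm{poly}(t)$ for a quantity bounded by a fixed polynomial in $t$.

A *formula* is a first-order formula over the ordered field $\mathbb R$ with rational coefficients. By Tarski's theorem, quantifiers can be eliminated effectively. For a fixed number of variables, this takes time polynomial in the number, degrees, and coefficient lengths of the polynomials involved [8].

### 2.1 Networks and Programs

Networks read and accept binary strings as in [10]. When counting weights we count only the irrational ones. The *rank* of a list of reals is the transcendence degree over $\mathbb Q$ of the field they generate. Our upper bounds limit the number of weights, and our lower bounds apply even to the rank.

A *program* is a Turing machine with finitely many real registers and with constants $x=(x_1,\dots,x_M)\in(0,1)^M$. In one step it can load $0$, $1$, or a constant, perform an operation $+,-,\times,\div$, or test a sign. This is the BSS model with boundedly many registers. Its equivalence with arithmetic networks is stated in [10]. We need to know that the equivalence preserves the weights.

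**Lemma 2.1** Arithmetic networks and programs simulate each other with polynomial overhead, using the same irrational constants up to the addition of integers.

*Proof.* A program evaluates net functions directly, and evaluates $\sigma$ and $\sigma_H$ by tests.

Conversely, tapes and finite control can be simulated with rational weights [15]. Represent a register as $(p-q)/r$, where $p,q,r\in[0,1]$ are states of neurons and $r>0$. Sum and product are represented by

$$\tfrac12(pr'+p'r,\ qr'+q'r,\ rr')\qquad\text{and}\qquad\tfrac12(pp'+qq',\ pq'+qp',\ rr').$$

Negation exchanges $p$ and $q$. The sign is read from $\sigma_H(p-q)$ and $\sigma_H(q-p)$. The inverse of a positive number is $(r,0,p-q)$, and the constant $x_i$ is $(x_i,0,1)$. The control selects an update by multiplying with neurons whose states are 0 or 1. ∎

From now on we work with programs. No proof below depends on the number of registers being bounded, so all results hold for BSS machines on binary inputs as well.

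The *size* of an integer polynomial is the larger of its degree and the logarithm of the sum of the absolute values of its coefficients. On the unit cube, a polynomial of size at most $s$ is bounded by $2^s$ and has Lipschitz constant at most $2^{2s}$.

The *path* of a computation is the list of outcomes of its tests. By induction, after $t$ steps each register holds a value $P(x)/Q(x)$, where $Q(x)\neq0$ and $P,Q$ have size less than $2^{t+1}$. These polynomials can be computed from the input and the path in time $2^{O(t)}$.

The next lemma is the standard elimination of algebraic constants; see [2].

**Lemma 2.2** A language accepted in polynomial time with constants $x$ is also accepted in polynomial time with an algebraically independent sublist of $x$.

*Proof.* Choose a transcendence basis $\xi$ among the constants and write $\mathbb Q(x)=\mathbb Q(\xi)(\theta)$, with $\theta$ of degree $d$. Store each register as its coordinates in the basis $1,\theta,\dots,\theta^{d-1}$. Each field operation is then a fixed finite procedure over $\mathbb Q(\xi)$. Since $\theta$ is definable from $\xi$, the sign of a register is given by a fixed quantifier-free formula in $\xi$ and the coordinates. ∎

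With algebraically independent constants $\xi$, a test returns zero only when the corresponding numerator is the zero polynomial. Hence any finite set of halting computations follows the same paths for all constants in some neighborhood of $\xi$.

### 2.2 Specifications and Generators

**Definition 2.3** A *specification* in dimension $k$ is a sequence $G_0\supseteq G_1\supseteq\cdots$ of open subsets of $(0,1)^k$, with nonempty intersection, such that a formula for $G_n$ is computable from $n$. A point of the intersection is a *solution*.

A *generator* is a program that, on input $1^n$, halts in polynomial time with a point of $[0,1]^k$ in $k$ designated registers. It *meets* the specification if this point lies in $G_n$ for every $n$.

No bound is placed on the time needed to compute $G_n$.

## 3 The Power of Easy Weights

Our first theorem says that, on recursive languages, restricting the weights to be easy costs nothing except in their number.

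**Theorem 3.1** For a language $L$, the following are equivalent:

1. $L$ is accepted in polynomial time by an arithmetic network with easy weights.
2. $L$ is recursive and is accepted in polynomial time by an arithmetic network with real weights.

If the weights in (2) have rank $k$, then $2k+2$ easy weights suffice in (1). If they are also computable, then $k+3$ suffice.

It rests on the following statement about generators.

**Theorem 3.2** Every specification in dimension $k$ is met by a generator with at most $2k+2$ easy constants. If it has a computable solution, then $k+3$ suffice.

We derive both theorems from one method for storing data. A *schedule* of width $q$ is an algorithm that, given integers $i\geq1$ and $e\geq0$, returns a *block*: a vector of $q$ numbers in $[0,1)$, each written with the same finite number $\ell$ of binary digits.

Set $e_0=0$. Let $d_i$ be the block returned on $(i,e_{i-1})$, let $\ell_i$ be its number of digits, and let $T_i$ be the number of steps taken. Define

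$$e_i=2e_{i-1}+T_i+8.$$

Thus $\ell_i<e_i$. The *stage* of $n$ is the index $i$ with $e_{i-1}\leq n<e_i$. A number is *$n$-short* if it is an integer multiple of $2^{-n}$.

**Lemma 3.3** For every schedule of width $q$ there is a program with $q+2$ easy constants that, on input $1^n$ and in polynomial time, finds the stage $i$ of $n$ and does the following for each position $j$:

1. It computes $d_{i,j}$ with error at most $2^{-e_i}$.
2. It decides whether $d_{i,j}$ is $n$-short.
3. If so, it computes $d_{i+1,j}$ with error at most $2^{-e_{i+1}}$.

*Proof.* The idea is as follows. Each block is placed so far out in the constants that there is time to compute it before its digits are due. The program recomputes the early blocks and subtracts them. A single division then exposes block $i$. An entry of this block that has few digits can be cancelled exactly, which exposes the entry behind it. Part (3) matters because block $i+1$ is chosen with knowledge of $e_i$, so it can be made to serve every length of stage $i$.

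For the details, put $\epsilon_h=2^{-e_h}$, so that $\epsilon_{h+1}\le\epsilon_h^2/256$. With sums over $h\geq1$, the constants are

$$u_0=\sum_{h\text{ even}}\epsilon_h,\qquad u_1=\sum_{h\text{ odd}}\epsilon_h,\qquad y_j=\sum_h\epsilon_hd_{h,j}.$$

Given $n$, run the schedule on successive stages, allowing $n$ steps for each. In polynomial time this finds the stage $i$ of $n$, together with $e_h$ and $d_h$ for all $h<i$. The digits of different terms of each series do not overlap, and terms with $h\ge i$ do not affect the first $n$ digits. So the constants are easy.

By subtracting the known terms, the program obtains

$$U=\epsilon_i+\epsilon_{i+2}+\cdots,\qquad V=\epsilon_{i+1}+\epsilon_{i+3}+\cdots,\qquad Y=\sum_{h\geq i}\epsilon_hd_{h,j}.$$

Write $d=d_{i,j}$ and $d'=d_{i+1,j}$. Comparing the coefficients of each $\epsilon_h$ gives

$$|Y-dU|\leq2\epsilon_{i+1},\qquad |Y-dU-d'V|\leq2\epsilon_{i+2}.\tag{1}$$

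Hence $Y/U$ is within $\epsilon_i/128$ of $d$, which proves part (1).

By binary search, find a multiple $r$ of $2^{-n}$ nearest to $Y/U$. If $d$ is $n$-short, then $r=d$, and so $|Y-rU|\le2V$. Otherwise $r$ and $d$ are distinct multiples of $\epsilon_i$, and

$$|Y-rU|\geq\epsilon_i^2-2\epsilon_{i+1}\geq254\,\epsilon_{i+1}>2V.$$

One comparison therefore settles part (2). In the short case, the second inequality in (1) shows that $(Y-rU)/V$ is within $\epsilon_{i+1}/128$ of $d'$. This proves part (3). ∎

*Proof of Theorem 3.2.* For the general case we use a schedule of width $2k$. On $(i,e)$, it searches for an integer $\ell$ and a point $a$ with $\ell$-digit coordinates such that the closed ball of radius $2^{-\ell}$ about $a$ lies in $G_e$. The search ends because $G_e$ is open and nonempty. The point is put in the first half of the block if $i$ is odd, and in the second half if $i$ is even. The other half is filled with zeros.

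Let $n$ have stage $i$. The point in block $i+1$ lies behind the zeros of block $i$, and zero is $n$-short. So Lemma 3.3 reads it with error less than $2^{-\ell_{i+1}}$. The result lies in $G_{e_i}\subseteq G_n$.

Now let $\alpha$ be a computable solution. There is a computable nondecreasing function $\rho(n)\geq n$ such that the closed ball of radius $2^{-\rho(n)}$ about $\alpha$ lies in $G_n$. To find it, search for $p$ such that $G_n$ contains the closed ball of radius $2^{1-p}$ about a rational $2^{-p}$-approximation of $\alpha$.

We use a schedule of width $k+1$, with positions numbered modulo $k+1$. Define

$$\lambda_{i,0}=e_{i-1},\qquad\lambda_{i,j}=\rho(\lambda_{i,j-1})+1\quad(1\leq j\leq k).$$

Let $a_{i,0}=0$. For $j\geq1$, let $a_{i,j}\in[0,1)$ be a number with $\lambda_{i,j}$ digits that is within $2^{-\lambda_{i,j}}$ of $\alpha_j$. Block $i$ has $\ell_i=\lambda_{i,k}$ and holds $a_{i,j}$ in position $j-i$. Thus $a_{i+1,j}$ lies behind $a_{i,j-1}$.

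For $n$ of stage $i$, the generator approximates $\alpha_j$ as follows.

- If $a_{i,j-1}$ is $n$-short, it reads $a_{i+1,j}$. Here $\lambda_{i+1,j}\geq\rho(e_i)+1\geq\rho(n)+1$.
- Otherwise it reads $a_{i,j}$. Here $\lambda_{i,j-1}>n$, so $\lambda_{i,j}\geq\rho(n)+1$.

In both cases the reading error and the approximation error are each at most $2^{-\rho(n)-1}$. So the output lies in $G_n$. ∎

*Proof of Theorem 3.1.* By Lemmas 2.1 and 2.2, in either direction we may start from a program $\Pi$ with algebraically independent constants $\xi\in(0,1)^k$ and polynomial running time $t(n)$. The case $k=0$ is trivial.

**1** implies **2**. Simulate $\Pi$ on rational functions. A nonzero polynomial does not vanish at $\xi$, so its sign is found by approximating $\xi$ well enough. Hence $L$ is recursive.

**2** implies **1**. Consider the set of $z\in(0,1)^k$ such that $\Pi$, with constants $z$, answers correctly within $t(|w|)$ steps on every input $w$ of length at most $n$. Let $G_n$ be its interior. As $L$ is recursive, a formula for $G_n$ is computable by listing inputs and paths. By the remark after Lemma 2.2, $\xi\in G_n$ for all $n$. So these sets form a specification. On input $w$, run the generator of Theorem 3.2 on $1^{|w|}$, and then run $\Pi$ with the constants generated. ∎

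Let PosSLP be the problem of deciding whether a division-free straight-line program computes a positive integer. It is conjectured in [2] that every language accepted in polynomial time by a BSS machine with real constants lies in $\mathrm P^{\mathrm{PosSLP}}/\mathrm{poly}$. The BSS version of the next corollary reduces this conjecture to easy constants.

**Corollary 3.4** Let $C$ be a recursive oracle. If every language accepted in polynomial time with easy weights is in $\mathrm P^C/\mathrm{poly}$, then so is every language accepted in polynomial time with real weights.

*Proof.* Suppose that $\Pi$, with algebraically independent constants and polynomial running time $t$, accepts a language outside $\mathrm P^C/\mathrm{poly}$. On $(i,e)$, a schedule searches for integers $\ell\geq n\geq e$, a set $D\subseteq\{0,1\}^n$, and an $\ell$-digit block $d$ with two properties:

- $D$ has no $C$-oracle circuit of size $n^i$.
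- With any constants within $2^{-\ell}$ of $d$, the program $\Pi$ decides $D$ on length $n$ within $t(n)$ steps.

Both properties are decidable, and the search ends by the remark after Lemma 2.2. The length $n$ found on $(i,e_{i-1})$ has stage $i$.

Now read the current block by Lemma 3.3(1) and run $\Pi$ with it, rejecting on a time-out or a division by zero. This program has easy constants, and its language is outside $\mathrm P^C/\mathrm{poly}$. ∎

**Note.** Short data can be stored more cheaply. Given a computable bit sequence, let a schedule of width 1 return the first $\lfloor e/2\rfloor$ bits in the base-4 Cantor encoding of [15]. This entry is $n$-short throughout its stage, so the next one can always be read. Thus three easy constants supply any computable advice of polynomial length.

All languages in Theorem 3.1 are in PSPACE/poly [9], and a recursive language in P/poly has computable advice. So if PSPACE $\subseteq$ P/poly, three easy weights accept all of them. This is why we seek lower bounds for generators.

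## 4 The Number of Easy Weights

We now show that neither bound in Theorem 3.2 can be improved, for any $k\geq1$.

**Theorem 4.1** There is a specification in dimension $k$ that is not met by any generator with easy constants of rank at most $2k+1$.

Call a function $\rho:\mathbb N\to\mathbb N$ *superpolynomial* if $\rho(n)/n^c\to\infty$ for every $c$.

**Theorem 4.2** There is a computable $\alpha\in(0,1)^k$ with the following property. Let $\rho$ be superpolynomial. If a generator with easy constants outputs, on each input $1^n$, a point within $2^{-\rho(n)}$ of $\alpha$, then its constants have rank at least $k+3$.

Nested rational boxes around $\alpha$ of diameter at most $2^{-2^n}$ therefore form a specification that has a computable solution and needs $k+3$ constants. By the Note above, the theorem fails for polynomial $\rho$.

Both proofs use two lemmas. Fix a generator with easy constants $x$ of rank at most $m$, where $m\geq3$. Write its output on $1^t$ as

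$$a_t=\big(P_{t,1}(x),\dots,P_{t,k}(x)\big)/Q_t(x),$$

with polynomials of size $2^{\mathrm{poly}(t)}$ determined by the path, and put

$$h_t=\max\big(1,\,-\log|Q_t(x)|\big).$$

The *history up to $t$* is the list of paths on the inputs $1^0,\dots,1^t$. It has $\mathrm{poly}(t)$ bits.

The first lemma says that an output can be hard to compute only if its denominator is small.

**Lemma 4.3** From the history up to $t$, one can compute $a_t$ with error $2^{-p}$ in time polynomial in $h_t+p+2^{\mathrm{poly}(t)}$.

*Proof.* Write out the polynomials. Approximate $x$, doubling the precision until $|Q_t(x)|$ is known within a factor of 2. By the bounds on values and Lipschitz constants, $O(h_t)+p+2^{\mathrm{poly}(t)}$ digits of $x$ suffice both for this and for the division. These digits are computable in time polynomial in their number. ∎

Call $n$ a *jump* if $h_{n+1}\geq h_n^2$. If there are only finitely many jumps, then $\log h_n=O(2^n)$. Hence:

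$$\text{if }h_n\geq2^{4^n}\text{ for all large }n,\text{ there are infinitely many jumps.}\tag{2}$$

The second lemma says that a jump uses up two of the $m$ available dimensions for a long time afterwards.

**Lemma 4.4** There is a nondecreasing integer polynomial $\pi(t)\geq t$ with the following property. Let $n\leq t$, let $s=2^{\pi(t)}$, and let $b$ be a list of $m-1$ coordinates of $a_t$ and $a_{t+1}$. From $n$, the indices of these coordinates, and the history up to $t+1$, one can compute in time $2^{\mathrm{poly}(t)}$ a nonzero integer polynomial $A$ of size at most $s$. If $n$ is a jump and $h_n\geq2s$, then

$$|A(b)|\leq2^{s-h_n}.$$

*Proof.* Let $\mathcal V$ be the real zero set of the ideal of rational polynomials vanishing at $x$. It has dimension at most $m$ and is defined by a fixed formula. Let $F$ be the rational map whose $m+1$ components are $Q_n$, $Q_{n+1}$, and the fractions giving $b$. The image of $\mathcal V\cap\{Q_tQ_{t+1}\neq0\}$ under $F$ has dimension at most $m$, so it has empty interior.

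Quantifier elimination, in a fixed number of variables, describes this image in time $2^{\mathrm{poly}(t)}$. Let $W$ be the product of the nonzero integer polynomials in the description. Then $W(F(x))=0$, since otherwise a neighborhood of $F(x)$ would lie in the image. Choose $\pi$ so that $W$ always has size at most $s$.

Expand $W=\sum u^iv^jW_{ij}$ in its first two variables. Among the nonzero $W_{ij}$, take $j$ least and then $i$ least, and set $A=W_{ij}$.

Suppose that $n$ is a jump and $h_n\ge2s$. Substitute $u=Q_n(x)$ and $v=Q_{n+1}(x)$. Every other pair $(i',j')$ that occurs satisfies

$$|u^{i'-i}v^{j'-j}|\leq2^{-h_n}.$$

Indeed, if $j'=j$ then $i'>i$. If $j'>j$, the left side is at most $2^{sh_n-h_n^2}$. Dividing $W(F(x))=0$ by $u^iv^j$ now gives

$$|A(b)|\leq2^{-h_n}\sum|W_{i'j'}(b)|\leq2^{s-h_n}.\qquad∎$$

Below, a *description* is an input to a fixed universal Turing machine with polynomial simulation overhead.

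### 4.1 Arbitrary Specifications

*Proof of Theorem 4.1.* We build a tree of boxes in which points from different boxes of one level satisfy no simple relation, even approximately. We then prune the tree so that every generator must change branch after each jump, while Lemma 4.4 still applies.

*The boxes.* To each binary string $\tau$ of length $2^t$ we assign an open rational box $I_\tau$. Its closure lies in the box of the first half of $\tau$, or in $(0,1)^k$ if $t=0$. We also define a computable increasing function $g(t)\geq2^{4^t}$. We require:

1. If $\tau\neq\tau'$ have length $2^t$, then $|A|\geq2^{-g(t)}$ on $I_\tau\times I_{\tau'}$ for every nonzero integer polynomial $A$ in $2k$ variables of size at most $2^{2^t}$.
2. The boxes up to level $t$ can be listed in $g(t)$ steps.

Only finitely many polynomials are involved at level $t$. So we can find rational centers in the parent boxes such that none of these polynomials vanishes at the centers of two different strings. We then take small enough boxes around the centers, and finally a large enough $g(t)$. Applying (1) to a difference of coordinates shows that distinct boxes of level $t$ are at distance at least $2^{-g(t)}$.

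*The specification.* A string of length $2^t$ is *alive* if it has no prefix, of any length $\ell\geq8$, that is printed within $2^{g(t)}$ steps from a description of length at most $\ell/2$. This is decidable. Let $G_t$ be the union of the boxes of the alive strings of length $2^t$.

The first half of an alive string is alive, so the sets $G_t$ decrease. Since $\sum_{\ell\geq8}2^{\ell/2+1}2^{-\ell}<1$, some infinite sequence has no prefix of length $\ell\geq8$ with a description of length at most $\ell/2$. Its boxes have a common point. Thus $(G_t)$ is a specification.

*The contradiction.* Suppose a generator with easy constants of rank at most $m=2k+1$ meets it. Let $\tau_t$ be the alive string of length $2^t$ with $a_t\in I_{\tau_t}$.

From the history up to $n$ we can approximate $a_n$ to $g(n)+2$ digits and identify its box. So, for large $n$, Lemma 4.3 gives $\tau_n$ a description of length $\mathrm{poly}(n)\leq2^{n-1}$, from which it is printed in time $(h_n+g(n))^{O(1)}$.

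Let $N\geq n$ be least with $h_n<g(N)^2$. For large $n$ the printing time is at most $2^{g(N)}$, so $\tau_n$ is not a prefix of $\tau_N$. In particular $N>n$, which means $h_n\geq g(n)^2$. By (2), there are infinitely many jumps.

Take a large jump $n$. There is a $t$ with $n\leq t<N$ such that $\tau_t$ is not a prefix of $\tau_{t+1}$. Then $a_t$ and $a_{t+1}$ lie in distinct boxes of level $t$, and $h_n\geq g(t)^2$ by the choice of $N$.

Apply Lemma 4.4 to all $2k$ coordinates of $a_t$ and $a_{t+1}$. Since $s\leq2^{2^t}\leq g(t)$ for large $t$, we get

$$|A(a_t,a_{t+1})|\leq2^{g(t)-g(t)^2}<2^{-g(t)}.$$

This contradicts property (1) of the boxes. ∎

### 4.2 Computable Targets

A generator that converges to $\alpha$ never has to change branch, so we need another argument. We show that, with rank $k+2$, each output after a jump determines the next one up to a small number of choices. This allows too many digits of $\alpha$ to be predicted.

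We first choose an unpredictable $\alpha$, by the usual construction of a computable point outside a Schnorr null set [13]. A set $S\subseteq[0,1]^k$ has *level* $\ell$ if a formula for it is printed within $2^{2^\ell}$ steps from a description of length at most $\ell$.

**Lemma 4.5** There is a computable $\alpha\in(0,1)^k$ that, for every $\ell\geq2$, lies in no set of level $\ell$ and measure at most $8^{-\ell}$.

*Proof.* There are fewer than $2^{\ell+1}$ sets of level $\ell$, and they can be listed. Cover each of them by a finite union of open rational boxes whose measure exceeds that of the set by at most $8^{-\ell}$. This is effective: refine a grid until the cells meeting both the set and its complement have small total volume. The refinement ends because the boundary of a semialgebraic set is null.

Keep the covers of measure at most $2\cdot8^{-\ell}$, and let $O$ be the union of the covers kept over all $\ell\geq2$. Level $\ell$ contributes measure at most $4^{1-\ell}$. Hence $O$ has measure at most $1/3$, and its measure within any dyadic cube is computable.

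We can therefore compute a shrinking sequence of closed dyadic cubes inside $(0,1)^k$, each having positive measure outside $O$. Their common point $\alpha$ is not in $O$, because $O$ is open. ∎

For superpolynomial $\rho$, we use the lemma in the following form.

> $(*)$ Fix an algorithm that produces a formula from $\mathrm{poly}(t)$ bits in time $2^{2^{\mathrm{poly}(t)}}$. For all large $t$, no set so defined both contains $\alpha$ and has measure at most $2^{\mathrm{poly}(t)-\rho(t)}$.

We also need to know that few points are close to a place where a polynomial is very small.

**Lemma 4.6** Let $B$ be a nonzero integer polynomial in $k$ variables of degree at most $s$, where $s\ge1$. Let $0<r<1$ and $E=\{z\in[0,1]^k:|B(z)|<r^s\}$. The points of the cube within distance $r$ of $E$ form a set of measure $O(s^kr)$, where the constant depends only on $k$.

*Proof.* First, $E$ has measure at most $2sr$. We prove this for all $s\ge0$ by induction on the number of variables. With no variables, $E$ is empty. Otherwise, let $B$ have degree $d$ and leading coefficient $B_0$ in its last variable. Outside a set of measure $2(s-d)r$ we have $|B_0|\geq r^{s-d}$. Outside a further set of measure $2dr$, the last variable is at distance at least $r$ from each of the $d$ complex roots. At the remaining points $|B|\geq r^s$.

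A point of the cube outside $E$ but within $r$ of it is within $r$ of the zero set of the nonzero polynomial $B^2-r^{2s}$. By [4, Theorem 1.1], the points of the unit cube within $r\leq1$ of the zero set of a nonzero real polynomial of degree at most $D$ have measure $O(D^kr)$. ∎

*Proof of Theorem 4.2.* Take $\alpha$ from Lemma 4.5. Suppose that a generator with easy constants of rank at most $m=k+2$ has $\|a_t-\alpha\|\leq2^{-\rho(t)}$ for all $t$. We may assume $\rho(t)\leq2^t$, so that $\rho(t)$ can be written with $t+1$ bits. The proof has three steps.

*Step 1: There are infinitely many jumps.* Suppose $h_n<2^{4^n}$. From $\rho(n)$ and the history up to $n$, Lemma 4.3 computes a point within $2^{-\rho(n)}$ of $a_n$ in time $2^{2^{\mathrm{poly}(n)}}$. The ball of radius $2^{1-\rho(n)}$ about this point contains $\alpha$. By $(*)$, this happens for only finitely many $n$. Now apply (2).

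*Step 2: Leading coefficients are not too small.* For $n\leq t$ and $j\leq k$, let $A_{t,j}(z,w)$ be the polynomial that Lemma 4.4 computes for the list $(a_t,a_{t+1,j})$. We suppress its dependence on $n$. Let $B_{t,j}(z)$ be its leading coefficient as a polynomial in the single variable $w$. We claim that, for all large $t$ and all such $n$ and $j$,

$$|B_{t,j}(a_t)|\geq2^{-2^{\pi(t)}\rho(t)}.\tag{3}$$

If not, apply Lemma 4.6 with $s=2^{\pi(t)}$ and $r=2^{-\rho(t)}$. Then $a_t\in E$, so $\alpha$ is within $r$ of $E$. This places $\alpha$ in a set of measure at most $2^{\mathrm{poly}(t)-\rho(t)}$. A formula for that set is computed in time $2^{\mathrm{poly}(t)}$ from $n$, $j$, $\rho(t)$, and the history up to $t+1$. For large $t$ this contradicts $(*)$.

*Step 3: Predicting $\alpha$.* Fix a large jump $n$, and put

$$N=\lfloor\log\log h_n\rfloor,\qquad H=2^{2^N},\qquad s=2^{\pi(N)}.$$

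Then $H\leq h_n<H^2$, and $N\geq2n$ by Step 1. As $n$ is large, we also have $H/(4s)^N\geq8s^2$.

For $n\leq t<N$, Lemma 4.4 and (3) show that the pair $(z,w)=(a_t,a_{t+1})$ satisfies

$$|A_{t,j}(z,w_j)|\leq2^{s-H}\quad\text{and}\quad|B_{t,j}(z)|\geq2^{-s^2}\qquad(1\leq j\leq k).\tag{4}$$

By Lemma 4.3, compute in time $H^{O(1)}$ a rational point $c$ within $2^{-H-1}$ of $a_n$. Let $Z_n$ be the set of points of the cube within $2^{-H-1}$ of $c$. Let $Z_{t+1}$ be the set of $w$ in the cube that satisfy (4) with some $z\in Z_t$. Then $a_t\in Z_t$ for $n\leq t\leq N$.

**Claim.** $Z_t$ is a union of at most $s^{k(t-n)}$ pieces of diameter at most $2^{-p_t}$, where $p_t=H/(4s)^{t-n}$.

This holds for $t=n$. For the inductive step write $p=p_t$, so that $8s^2\le p\le H$. Consider a piece of $Z_t$ that contributes to $Z_{t+1}$. Fix a point $z^*$ in it with $|B_{t,j}(z^*)|\geq2^{-s^2}$ for all $j$. If $w$ satisfies (4) with some point of this piece, the Lipschitz bound gives

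$$|A_{t,j}(z^*,w_j)|\leq2^{s-H}+2^{2s-p}\leq2^{3s-p}.$$

Divide by the leading coefficient. The product of the distances from $w_j$ to the complex roots of $A_{t,j}(z^*,\cdot)$ is then at most $2^{s^2+3s-p}\leq2^{-p/2}<1$. So there is at least one root. As there are at most $s$ roots, $w_j$ is within $2^{-p/(2s)}$ of one of them.

Choosing a root for each $j$ splits the contribution of the piece into at most $s^k$ sets. Each has diameter at most $2\cdot2^{-p/(2s)}\leq2^{-p/(4s)}$. This proves the claim.

Finally, let $S$ be the set of points of the cube within $2^{-\rho(N)}$ of $Z_N$. It contains $\alpha$. Since $p_N\geq\rho(N)$, its measure is at most

$$s^{kN}\big(3\cdot2^{-\rho(N)}\big)^k\leq2^{\mathrm{poly}(N)-\rho(N)}.$$

A formula for $S$ is produced in time $H^{O(1)}$ from $n$, $\rho(N)$, and the history up to $N$. Since $n$ can be taken arbitrarily large, this contradicts $(*)$. ∎

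## 5 Conclusions

In a continuous network, making the weights easy reduces the power from P/poly to P. In an arithmetic network it removes the non-recursive languages and nothing else. The restriction shows instead in the number of weights. Generating $k$ weights takes exactly $k+3$ easy ones in the worst case when the target is computable, and exactly $2k+2$ when only its specification is.

The corresponding number for language acceptance remains open. Specifications that arise from languages are of a special kind, and our lower bounds do not apply to them. It would be interesting to know whether some fixed number of easy weights suffices for all the languages of Theorem 3.1.
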